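# Inexact Non-Convex Newton-Type Methods: The Exact Complexity at All Error Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding an approximate second-order stationary point from function values and from gradients and Hessians with bounded, possibly adversarial, errors. Known guarantees of optimal order require these errors to be small enough relative to the tolerances. For the standard tolerances $(\epsilon,\sqrt{L\epsilon})$, we determine the deterministic oracle complexity *for every pair of error levels*, up to universal constant factors. It is bounded independently of the dimension exactly when the gradient error is below the gradient tolerance and the Hessian error is below *half* the curvature tolerance. Inside this region the two errors interact, and the complexity passes through four polynomial regimes. The upper bounds come from trust-region methods that solve their sub-problems approximately and use rejected steps to correct the gradient estimate.

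## 1 Introduction

Our subject is the problem
$$\min_{x\in\mathbb R^d}F(x),$$
where $F$ may be non-convex and has an $L$-Lipschitz Hessian. The goal is a point with $\|\nabla F(x)\|\le\epsilon_g$ and $\lambda_{\min}(\nabla^2F(x))\ge-\epsilon_H$. With exact derivatives, cubic regularization (CR) finds one in $O(\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\})$ iterations [2]. In large problems, however, the gradient and Hessian are often known only up to errors $\delta_g$ and $\delta_H$.

Yao, Xu, Roosta and Mahoney [1] analyzed trust-region (TR) and adaptive cubic regularization (ARC) methods in this setting. Their main theorem retains the above complexity when $\delta_g=O(\epsilon_g^2)$ and $\delta_H=O(\min\{\epsilon_g,\epsilon_H\})$. They conjectured that $\delta_g=O(\epsilon_g)$ and $\delta_H=O(\min\{\sqrt{\epsilon_g},\epsilon_H\})$ suffice for their ARC method. Guarantees of that kind are known for other methods [5, 7].

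These are all sufficient conditions. They leave open how large the errors may be and what a given pair of errors costs. We answer both questions; see Table 1.

**Table 1.** Guarantees for $(\epsilon_g,\epsilon_H)=(\epsilon,\sqrt{L\epsilon})$.

| Method | Gradient error | Hessian error | Complexity |
|---|---|---|---|
| TR [1] | $O(\epsilon)$ | $O(\sqrt\epsilon)$ | $O(\epsilon^{-5/2})$ |
| ARC [1] | $O(\epsilon^2)$ | $O(\epsilon)$ | $O(\epsilon^{-3/2})$ |
| CR [5], Newton-CG [7] | small multiple of $\epsilon$ | small multiple of $\sqrt{L\epsilon}$ | $O(\epsilon^{-3/2})$ |
| Function-free method [8] | $\epsilon/4$ | $\sqrt{L\epsilon}/6$ | $O(\epsilon^{-2})$ |
| **This paper** | **any value below $\epsilon$** | **any value below $\sqrt{L\epsilon}/2$** | **(2), tight in all parameters** |

### 1.1 Contributions

Let $\Delta$ bound the initial optimality gap. Define the dimensionless quantities
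$$D=\frac{\Delta\sqrt L}{\epsilon_g^{3/2}},\quad \rho=\sqrt{1-\frac{\delta_g^2}{\epsilon_g^2}},\quad \eta=\frac{\delta_H}{\sqrt{L\epsilon_g}},\quad \tau=\frac{\epsilon_H-2\delta_H}{\sqrt{L\epsilon_g}},\quad h=\max\Big\{\sqrt\rho,\ \eta^{1/3},\ \frac{\eta}{\sqrt\rho}\Big\}.\tag{1}$$
Our main result is Theorem 5. For $\epsilon_H=\sqrt{L\epsilon_g}$ and $D$ above a universal constant, the optimal number of oracle calls is
$$\Theta\left(D\Big[\frac{\min\{1,h\}}{\rho^2}+\frac1{\tau^3}\Big]\right)\tag{2}$$
if $\delta_g<\epsilon_g$ and $\delta_H<\epsilon_H/2$. Otherwise no dimension-free bound exists. The first term in the brackets has four regimes:

| Hessian error | $\eta\le\rho^{3/2}$ | $\rho^{3/2}\le\eta\le\rho^{3/4}$ | $\rho^{3/4}\le\eta\le\rho^{1/2}$ | $\eta\ge\rho^{1/2}$ |
|---|---|---|---|---|
| $\min\{1,h\}/\rho^2$ | $\rho^{-3/2}$ | $\eta^{1/3}\rho^{-2}$ | $\eta\rho^{-5/2}$ | $\rho^{-2}$ |

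Thus an accurate Hessian partly compensates for an inaccurate gradient, and (2) says by how much. The result has three parts.

- *Algorithm 1* handles arbitrary tolerances and all errors below the two thresholds. When $\delta_H=O(\sqrt{L\epsilon_g})$, it has the optimal order of [1] for any fixed ratios $\delta_g/\epsilon_g<1$ and $\delta_H/\epsilon_H<1/2$ (Section 3.1).
- *Algorithm 2* attains the three faster regimes (Section 3.2).
- *Matching lower bounds* hold for every deterministic algorithm. Randomized algorithms cannot go beyond the thresholds either, provided $\delta_g>0$ (Section 3.3).

We prove the rate (2) optimal only among deterministic algorithms. Our methods use an upper bound on $L$. This can be dropped under the error conditions used for ARC in [1], and some such bound is unavoidable when $\delta_g>\epsilon_g/2$.

### 1.2 Related work

Inexact Hessians were analyzed in [3, 4], and inexact gradients were added in [1, 5, 6, 7]. For example, the iteration-independent form of the condition in [7] requires $\delta_g<\epsilon_g/8$ and $\delta_H<\epsilon_H/4$. Li and Wright [8] need no function values, but have a slower rate. Adil et al. [15] treat large Hessian errors for first-order stationarity, with exact gradients.

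Methods for irreducible noise reach a neighborhood of stationarity whose size depends on the noise [9–12]. For first-order stationarity the threshold $\delta_g$ is familiar. With a $K$-Lipschitz gradient, one step of inexact gradient descent gains $(\|\nabla F\|^2-\delta_g^2)/(2K)$ [8, 13]. Our bounds do not involve $K$. Shyam and Bullins [14] give lower bounds for biased stochastic oracles, with target accuracy specified up to a constant multiple of the bias. With exact derivatives, the lower bounds $\epsilon_g^{-3/2}$ and $\epsilon_H^{-3}$ are due to [16] and [17]. We know of no earlier result giving the joint dependence on the two errors.

Several of our tools are borrowed. A suitably fixed trust-region radius is known to give the optimal order (see [18]). Both signs of a negative curvature direction are tried in [1, 7], and gradients are transported by Hessian-vector products in [17]. Our lower bounds use resisting oracles [19] and a chain in the spirit of [16]. They also use the classical device of hiding variation between quadrature nodes [20], and smoothing at a variable scale as in Whitney's extension theorem [21].

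## 2 Notation and Assumptions

Norms are Euclidean norms or the induced operator norms. The constants $c$, $C$ and those hidden in asymptotic notation are universal, except in quoted results. We write $\operatorname{dir}(q)=q/\|q\|$, let $\operatorname{dir}(0)$ be any unit vector, and read $1/0$ as $\infty$.

**Definition 1 (Optimality).** A point $x$ is $(\epsilon_g,\epsilon_H)$-optimal if $\|\nabla F(x)\|\le\epsilon_g$ and $\lambda_{\min}(\nabla^2F(x))\ge-\epsilon_H$.

**Assumption 1 (Regularity).** The Hessian of $F$ is $L$-Lipschitz, and $F(x_0)-\inf F\le\Delta$.

In [1] the Lipschitz condition is imposed only along the steps, but the Hessian must also be bounded.

**Assumption 2 (Oracle).** A call at $x$ returns $F(x)$, a vector $g(x)$ and a symmetric matrix $H(x)$ with
$$\|g(x)-\nabla F(x)\|\le\delta_g,\qquad\|H(x)-\nabla^2F(x)\|\le\delta_H.$$
The errors are otherwise arbitrary and may change between calls. The bounds $\delta_g,\delta_H$ are known.

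This is the information used in [1].

**Definition 2 (Complexity).** $N^*$ is the least $T$ with the following property. In every dimension, some deterministic algorithm that knows $L,\Delta$ and the tolerances returns an $(\epsilon_g,\epsilon_H)$-optimal point within $T$ calls whenever Assumptions 1 and 2 hold. If there is no such $T$, then $N^*=\infty$.

Replacing $F(x)$ by $\sqrt L\,\epsilon_g^{-3/2}F(x_0+\sqrt{\epsilon_g/L}\,x)$ gives
$$x_0=0,\quad L=\epsilon_g=1,\quad\Delta=D,\quad\delta_g^2=1-\rho^2,\quad\delta_H=\eta,\quad\epsilon_H=2\eta+\tau.$$
The algorithms and proofs are written in these units. We put $\kappa=\min\{\tau,1\}$.

## 3 Main Results

This section states the algorithms and their guarantees. The proofs are in the appendix. Both algorithms work under the following two conditions.

**Condition 1 (Gradient and Hessian errors).** $\delta_g<\epsilon_g$ and $\delta_H<\epsilon_H/2$.

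**Condition 2 (Approximate sub-problem solution).** For the sub-problem $\min_{\|s\|\le r}\langle p,s\rangle+\frac12\langle s,Hs\rangle$, we compute $s$ and a unit vector $u$ such that, for some $\lambda\ge0$,
$$\|s\|\le r,\qquad\lambda(r-\|s\|)=0,\qquad\|p+Hs+\lambda s\|\le\rho^2/16,$$
$$\langle u,Hu\rangle\le\lambda_{\min}(H)+\min\{\tau,\sqrt\rho\}/4.$$

We say that an estimate $p$ has *slack* $\sigma$ at $x$ if $\|\nabla F(x)-p\|^2\le1-\sigma^2$. The oracle's estimate has slack $\rho$. The algorithms increase the slack using three operations, each of which costs $O(1)$ calls.

- **Trial**$(x,p,H,\sigma,r)$ computes $s,u$ as in Condition 2. It *succeeds* with step $v$ if $F(x+v)\le F(x)-\sigma r/16$ for some $v\in\{s,ru,-ru\}$.
- **Slope**$(x,p,w)$, for a unit vector $w$, is $\big[F(x+\frac{\sqrt\rho}{2}w)-F(x-\frac{\sqrt\rho}{2}w)\big]/\sqrt\rho-\langle p,w\rangle$.
- **Test**$(w,\theta)$, for $\theta\ge2$, computes $a=\mathrm{Slope}(x,p,w)$. If $|a|\ge(\theta+1)\sigma$, it *fires* and sets $p\leftarrow p+aw$ and $\sigma\leftarrow\theta\sigma$.

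**Remark (Overview of the analysis).** Suppose that a trial fails. If the predicted gradient $p+Hs$ keeps a fixed fraction of the slack at $x+s$, then $\|\nabla F(x+s)\|\le1$. Otherwise a probe finds a direction along which $p$ can be corrected. The larger slack then forces a larger decrease, which pays for the probe. Algorithm 2 first merges many small corrections into one of size $\gamma$. Its cost per unit decrease is $O(\rho^{-2}(\sqrt\gamma+\eta\gamma/\rho+\eta/\gamma))$, and optimizing over $\gamma\ge\rho$ produces $h$.

### 3.1 Trust Region with a Gradient Probe: Algorithm 1

> **Algorithm 1.** Start from $x=x_0$. Each iteration proceeds as follows.
>
> 1. Set $H=H(x)$ and compute $u$ as in Condition 2. If $F(x\pm\kappa u)\le F(x)-\kappa^3/12$ for one of the signs, move there and end the iteration.
> 2. Set $p=g(x)$ and $\sigma=\rho$.
> 3. If $\sigma>1$, return $x$. Otherwise run Trial$(x,p,H,\sigma,r)$ with $r=\min\{\rho/(100(1+\eta)),\kappa/4\}$. If it succeeds, move to $x+v$ and end the iteration.
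> 4. Run Test$\big(\operatorname{dir}(g(x+34s)-p-34Hs),2\big)$. If it fires, go to Step 3. Otherwise return $x+s$.

The case $\sigma>1$ can occur only if $L$ has been underestimated.

**Theorem 1 (Complexity of Algorithm 1).** Under Assumptions 1–2 and Conditions 1–2, Algorithm 1 returns an $(\epsilon_g,\epsilon_H)$-optimal point. In the original units, its number of calls is
$$O\left(\Delta\Big[\frac{\sqrt{L\epsilon_g}+\delta_H}{\epsilon_g^2-\delta_g^2}+\frac{L^2}{(\epsilon_H-2\delta_H)^3}\Big]+\log\frac2\rho\right).$$

For smaller errors, the stopping test of [1] removes the need to know $L$.

**Corollary 2 (Unknown $L$).** Let $\delta_g\le\epsilon_g/4$ and $\delta_H\le\epsilon_H/4$. Run Algorithm 1 with tolerances $(\epsilon_g-\delta_g,\epsilon_H-\delta_H)$ and a guess $M$ for $L$, initially $M_0$. Stop if the returned point satisfies $\|g\|\le\epsilon_g$ and $\lambda_{\min}(H)\ge-\epsilon_H$. Otherwise double $M$ and resume from the last iterate $x$. With $\bar M=\max\{M_0,2L\}$, the number of calls before stopping is
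$$O\Big(\Delta\big[\bar M^{1/2}\epsilon_g^{-3/2}+\delta_H\epsilon_g^{-2}+\bar M^2\epsilon_H^{-3}\big]+\log(2\bar M/M_0)\Big).$$

This gives the optimal order under both the proved and the conjectured error conditions for ARC in [1].

When $\delta_g>\epsilon_g/2$, no deterministic method can always stop correctly without a bound on $L$. To see this, run the method on $F=\|x\|^2/2$ with $g(x)=x+\delta_g\operatorname{dir}(x)$ and $H=I$, and let $\hat x$ be its output. Add to $F$ the function $2\delta_g\langle\operatorname{dir}(\hat x),x-\hat x\rangle$, multiplied by a bump that equals one near $\hat x$ and vanishes near all other queries. Every answer remains admissible, but now $\|\nabla F(\hat x)\|\ge2\delta_g$.

### 3.2 Trust Region with Hessian Probes: Algorithm 2

Set $\gamma=\min\{\sqrt\rho,\max\{\rho,\eta^{2/3}\}\}$ and $r_0=\rho/(100h)$. By (1),
$$\rho\le\gamma\le\sqrt\rho,\qquad\max\{\sqrt\gamma,\ \eta\gamma/\rho,\ \eta/\gamma\}\le h.\tag{3}$$

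> **Algorithm 2.** Make the following changes to Algorithm 1.
>
> *After Step 2, run an accumulation phase.* Set $z=x$, $q=p$, $P=0$ and $n_1=n_2=0$. Repeatedly set $H'=H(z)$ and run Trial$(z,q,H',\rho,r_0)$.
>
> - **(a)** If it succeeds, set $z\leftarrow z+v$ and $q\leftarrow q+H'v$, and increment $n_1$. If now $n_1>n_2$, move $x$ to $z$ and end the iteration.
> - **(b)** If it fails, let $w=\operatorname{dir}(g(z+s)-q-H's)$ and $a=\mathrm{Slope}(z,q,w)$. If $|a|<\rho/2$, return $z+s$. Otherwise add $\operatorname{sign}(a)\rho w/2$ to both $q$ and $P$, and increment $n_2$. If now $\|P\|\ge\gamma$ or $n_2\ge\gamma^2/\rho^2$, set $p\leftarrow p+P/2$ and $\sigma\leftarrow\max\{\rho,\gamma/4\}$, and go to Step 3 at the point $x$.
>
> *In Step 3,* use the radius $r(\sigma)=\min\{\sqrt\sigma,\sigma^2/\eta\}/100$.
>
> *Replace Step 4 as follows.* Let $J$ be the least positive integer with $4^J\sigma\ge1$, and let $Z_0=0$. For $i=1,\dots,J$ in turn, compute
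> $$Z_i=8^{-i}\sum_{k=0}^{8^i-1}\big(H(x+k8^{-i}s)-H\big)s$$
> and run Test$(\operatorname{dir}(Z_i-Z_{i-1}),4^i)$. Go to Step 3 as soon as a test fires. If none fires, return $x+s$.

**Theorem 3 (Complexity of Algorithm 2).** Let Assumptions 1–2 and Conditions 1–2 hold, with $\tau\ge1/2$ and $h\le1/50$. Then Algorithm 2 returns an $(\epsilon_g,\epsilon_H)$-optimal point after $O((D+1)h/\rho^2)$ calls.

### 3.3 Lower Bounds and Exact Complexity

To exclude trivially small gaps, we assume that
$$\Delta\ge C_0\big(\epsilon_g^{3/2}L^{-1/2}+\epsilon_H^3L^{-2}\big),\tag{4}$$
where $C_0$ is a large enough universal constant.

**Theorem 4 (Lower bound).** Assume (4). If Condition 1 holds, then
$$N^*\ge cD\big(\min\{1,h\}\rho^{-2}+\tau^{-3}\big).$$
If Condition 1 fails, then $N^*=\infty$.

**Theorem 5 (Exact complexity).** Assume (4) and $\epsilon_H=\sqrt{L\epsilon_g}$. Then $N^*$ is finite if and only if Condition 1 holds, and in that case
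$$N^*=\Theta\big(D\,[\min\{1,h\}\rho^{-2}+\tau^{-3}]\big).$$

For other values of $\epsilon_H$, Theorems 1 and 4 still match when $\sqrt\rho\le\eta\le1$. They also match when $\eta\le1$ and $\rho$ is bounded away from zero.

**Proposition 6 (Thresholds under randomization).** Assume (4). Suppose that $\delta_g>\epsilon_g$, or that $\delta_g>0$ and $\delta_H>\epsilon_H/2$. Then a randomized algorithm making $T$ calls has worst-case success probability at most $K(T+1)/d$, where $K$ depends on neither $T$ nor $d$.

### 3.4 Finite-Sum Problems

For $F=\frac1n\sum_if_i$, the sub-sampled derivatives of [1] satisfy Assumption 2 with high probability. Up to logarithms, the batch sizes are proportional to $\delta_g^{-2}$ and $\delta_H^{-2}$. Theorems 1 and 3 then apply by a union bound over the calls. The lower bounds concern errors that may be systematic. They do not apply to fresh unbiased samples, whose errors can be reduced by averaging.

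## 4 Conclusions

For the standard second-order tolerances, we have determined which gradient and Hessian errors a Newton-type method can tolerate and what each admissible pair costs. Two questions remain open. One is whether randomization improves any regime of (2). The other is the exact complexity for general $\epsilon_H$ outside the ranges covered in Section 3.3.

## A Proofs of the Main Theorems

### A.1 Proofs for Algorithm 1

We begin with three elementary facts. By Taylor's theorem,
$$|\mathrm{Slope}(x,p,w)-\langle\nabla F(x)-p,w\rangle|\le\rho/24\le\rho/16.\tag{5}$$
Next, suppose that $\|Y-q\|\le\delta_g$ and $w=\operatorname{dir}(q)$. Then $Y$ and $Y-q$ have the same component orthogonal to $w$, so
$$\|Y\|^2\le1-\rho^2+\langle Y,w\rangle^2.\tag{6}$$
Finally, let $u$ satisfy Condition 2 for $H=H(x)$, and suppose that $F(x\pm ru)>F(x)-A$ for both signs. Averaging the two Taylor expansions gives $\langle u,\nabla^2F(x)u\rangle>-2A/r^2-r/3$. Using the bound on the Hessian error twice, we get
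$$\lambda_{\min}(\nabla^2F(x))\ge-2A/r^2-r/3-2\eta-\min\{\tau,\sqrt\rho\}/4.\tag{7}$$

**Lemma 7 (Corrections).** If $p$ has slack $\sigma\ge\rho$ and Test$(w,\theta)$ fires, then the new estimate has slack $\theta\sigma$.

*Proof.* Let $y=\nabla F(x)-p$. By (5),
$$\|y\|^2-\|y-aw\|^2=2a\langle y,w\rangle-a^2\ge|a|(|a|-\rho/8)\ge\theta^2\sigma^2.\qquad\square$$

The next lemma turns a rejected step into a certificate.

**Lemma 8 (Failed trials).** Let $\rho\le\sigma\le1$ and $r\le\min\{\sqrt\sigma,\sigma/\eta\}/100$. Suppose that Trial$(x,p,H,\sigma,r)$ fails with $H=H(x)$, and that
$$\|\nabla F(x+s)-p-Hs\|\le1-\sigma^2/8.\tag{8}$$
Then $\|\nabla F(x+s)\|\le1$ and $\lambda_{\min}(\nabla^2F(x+s))\ge-\sigma/(4r)$.

*Proof.* The bound on $r$ gives $4r/3+2\eta+\sqrt\rho/4\le\sigma/(8r)$. So (7), with $A=\sigma r/16$, shows that $\nabla^2F\succeq-\frac{\sigma}{4r}I$ within distance $r$ of $x$.

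Let $G=\nabla F(x+s)$. By (8) and Condition 2, $\|G+\lambda s\|\le1-\sigma^2/16$, and the same bound then holds for $\|G+\lambda s\|^2$. Suppose that $\|G\|>1$. Then $\lambda>0$ and $\|s\|=r$, and
$$-2\lambda\langle G,s\rangle\ge\sigma^2/16+\lambda^2r^2\ge\lambda\sigma r/2.$$
Expanding $F$ about $x+s$ now gives
$$F(x)\ge F(x+s)-\langle G,s\rangle-\sigma r/8\ge F(x+s)+\sigma r/8.$$
The trial would then have succeeded, a contradiction. $\square$

**Lemma 9 (Gradient probe).** In Algorithm 1, suppose that $p$ has slack $\sigma$ and the test in Step 4 does not fire. Then (8) holds.

*Proof.* Let $Y(t)=\nabla F(x+ts)-p-tHs$, and let $w$ be the tested direction. We have
$$|\langle Y(0),w\rangle|\le3\sigma+\rho/16,\qquad\|Y(34)-Y(0)\|\le34\eta r+578r^2\le0.4\rho.$$
Hence $|\langle Y(34),w\rangle|\le4\sigma$, and (6) gives $\|Y(34)\|^2\le1+16\sigma^2$. By convexity, $\bar Y=\frac{33}{34}Y(0)+\frac1{34}Y(34)$ satisfies $\|\bar Y\|^2\le1-\sigma^2/2$, so $\|\bar Y\|\le1-\sigma^2/4$.

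Since $Y'$ is $r^2$-Lipschitz, the error of linear interpolation satisfies $\|Y(1)-\bar Y\|\le33r^2/2\le\sigma^2/8$. This proves (8). $\square$

**Proof of Theorem 1.** By Lemma 7, $p$ always has slack $\sigma$. In particular $\sigma\le1$, so the algorithm can return only in Step 4. Lemmas 8 and 9 then give $\|\nabla F(x+s)\|\le1$.

Step 1 did not move from $x$, so (7) gives $\lambda_{\min}(\nabla^2F(x))\ge-2\eta-3\kappa/4$. Since $\|s\|\le\kappa/4$, the returned point also meets the curvature tolerance.

It remains to count the calls.

- An iteration ending in Step 1 costs $O(1)$ and decreases $F$ by at least $\kappa^3/12$.
- An iteration ending in Step 3 costs $O(\log(2\sigma/\rho))=O(\sigma/\rho)$ and decreases $F$ by at least $\sigma r/16$.
- The last iteration costs $O(\log(2/\rho))$.

Since $1/(\rho\kappa)\le\rho^{-2}+\kappa^{-3}$, the cost per unit decrease is
$$O\big(\kappa^{-3}+1/(\rho r)\big)=O\big((1+\eta)\rho^{-2}+\tau^{-3}\big).$$
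The total decrease is at most $D$. Returning to the original units gives the claim. $\square$

**Proof of Corollary 2.** The count above uses only the acceptance rules, so it is valid for every guess $M$. The resulting bound per unit decrease grows with $M$, and the decreases over all runs sum to at most $\Delta$. For the reduced tolerances, $\rho^2\ge8/9$ and the curvature margin is $\epsilon_H-3\delta_H\ge\epsilon_H/4$. Once $M\ge L$, Theorem 1 and Assumption 2 show that the stopping test is passed. Thus $M\le\bar M$ throughout, and there are $O(\log(2\bar M/M_0))$ runs. $\square$

### A.2 Proofs for Algorithm 2

**Lemma 10 (Accumulation).** Under the hypotheses of Theorem 3, a point returned by the accumulation phase is $(\epsilon_g,\epsilon_H)$-optimal. If the phase passes to Step 3, then the new $p$ has slack $\max\{\rho,\gamma/4\}$ at $x$.

*Proof.* Let $y=\nabla F(z)-q$, with initial value $y_0$. A move in (a) changes $y$ by at most $\zeta=\eta r_0+r_0^2/2$. By (3),
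$$\zeta\gamma\le\rho^2/100+\rho^2/20000\le\rho^2/80.$$

Suppose that the phase returns $z+s$. Then $Y=\nabla F(z+s)-q-H's$ satisfies
$$|\langle Y,w\rangle|\le\rho/2+\rho/16+\zeta\le0.6\rho.$$
By (6), $\|Y\|^2\le1-\rho^2/4$, which implies (8) with $\sigma=\rho$. Lemma 8 applies because $h\ge\max\{\sqrt\rho,\eta\}$. It gives gradient norm at most one and curvature at least $-25h\ge-1/2\ge-\epsilon_H$.

For the second claim, write $y=y_0+E-P$, where $E$ is the sum of the changes caused by moves. Consider
$$\Psi=2\langle y_0+E,P\rangle-\|P\|^2,$$
which starts at zero. By (5), a correction $e=\operatorname{sign}(a)\rho w/2$ increases $\Psi$ by $2\langle y,e\rangle-\|e\|^2\ge3\rho^2/16$. A move decreases $\Psi$ by at most $2\zeta\gamma$, because $\|P\|<\gamma$ at that time.

On passing to Step 3, we have $n_1\le n_2$, $\|P\|\le3\gamma/2$ and $\|E\|\le n_1\zeta$. Therefore
$$2\langle y_0,P\rangle-\|P\|^2\ge n_2(3\rho^2/16-5\zeta\gamma)\ge n_2\rho^2/8.$$
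Under either exit rule, it follows that
$$\|y_0\|^2-\|y_0-P/2\|^2\ge n_2\rho^2/16+\|P\|^2/4\ge\gamma^2/16.$$
Since $\|y_0\|^2\le1-\rho^2$, the claim follows. $\square$

**Lemma 11 (Hessian probes).** In Algorithm 2, suppose that $p$ has slack $\sigma$ and no test in Step 4 fires. Then (8) holds.

*Proof.* Let $y=\nabla F(x)-p$ and $Z=\nabla F(x+s)-\nabla F(x)-Hs$. The error bound for Riemann sums gives
$$\|Z_i-Z\|\le8^{-i}r^2/2+\eta r\qquad(i\ge0).$$
As no test fires, (5) gives $|\langle y,Z_i-Z_{i-1}\rangle|\le2\cdot4^i\sigma\|Z_i-Z_{i-1}\|$. We also have $\|y\|\le1$, $8^{-J}\le\sigma$ and $4^J\sigma\le4$. Telescoping,
$$|\langle y,Z\rangle|\le\sum_{i=1}^J2\cdot4^i\sigma\Big(\frac92\,8^{-i}r^2+2\eta r\Big)+\frac{\sigma r^2}2+\eta r\le10\sigma r^2+23\eta r\le0.24\sigma^2.$$
Moreover $\|Z\|\le0.02\sigma$. Hence $\|y+Z\|^2\le1-\sigma^2/4$, which implies (8). $\square$

**Proof of Theorem 3.** Correctness follows from Lemmas 7, 8, 10 and 11. For a point returned in Step 4, the curvature argument of Theorem 1 applies, because $r(\sigma)\le1/100\le\kappa/4$.

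We show that every iteration except the last costs $O(h/\rho^2)$ per unit decrease. This is clear for Step 1, since $\kappa\ge1/2$ and $h/\rho^2\ge1$. An iteration ending in (a) costs $O(n_1)$ and decreases $F$ by at least $n_1\rho^2/(1600h)$.

Now consider an iteration ending in Step 3. Its accumulation phase costs $O(\gamma^2/\rho^2)$ and produces slack $\sigma_0\ge\gamma/4$. A pass through Step 4 that fires at level $i$ costs $O(8^i)$. It multiplies $(\sigma/\sigma_0)^{3/2}$ by $8^i$, and so increases this quantity by at least $8^i-1$. With final slack $\sigma$, the whole iteration therefore costs
$$O\big((\gamma^2/\rho^2)(\sigma/\sigma_0)^{3/2}\big).$$
By (3), its decrease is at least
$$\frac{\sigma r(\sigma)}{16}\ge\Big(\frac\sigma{\sigma_0}\Big)^{3/2}\frac{\sigma_0r(\sigma_0)}{16}\ge c\Big(\frac\sigma{\sigma_0}\Big)^{3/2}\frac{\gamma^2}h.$$
The ratio of cost to decrease is again $O(h/\rho^2)$.

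Finally, $\sigma\le1$ and $8^J\le(4/\rho)^{3/2}$. So the last iteration costs $O(\gamma^2/\rho^2+\rho^{-3/2})=O(h/\rho^2)$. $\square$

### A.3 Proofs of the Lower Bounds

Throughout this section we assume (4), and we count the output as one more query. Lemmas 12–14 also assume Condition 1.

**Lemma 12.** $N^*\ge cD\tau^{-3}$.

*Proof.* Let $\phi_a(t)=a^3(\cos(t/a)-1)$. Then $\phi_a(0)=\phi_a'(0)=0$, $\phi_a''(0)=-a$, $|\phi_a'''|\le1$ and $\phi_a\ge-2a^3$.

Given queries $x_1,\dots,x_n\in\mathbb R^{n+1}$, choose orthonormal vectors as the queries arrive, so that $x_t\in\operatorname{span}(u_1,\dots,u_t)$. Complete the basis with $u_{n+1}$, and set
$$F(x)=\sum_{j\le n}\phi_{2\tau}(\langle u_j,x\rangle)+\phi_{2\tau+2\eta}(\langle u_{n+1},x\rangle).$$
The Hessian is diagonal in this basis and is 1-Lipschitz.

At $x_t$, the value, the gradient and the Hessian block on $\operatorname{span}(u_1,\dots,u_t)$ depend only on vectors already chosen. The oracle reports them exactly. On the orthogonal complement it reports $-(2\tau+\eta)I$, with error at most $\eta$.

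Every query has curvature $-2\tau-2\eta<-\epsilon_H$ along $u_{n+1}$. The gap is at most $16n\tau^3+16\epsilon_H^3$, so (4) allows $n=\lfloor D/(32\tau^3)\rfloor$. $\square$

**Lemma 13.** $N^*\ge cD\rho^{-3/2}$.

*Proof.* We use Theorem 1 of [16] with $p=2$. For every deterministic algorithm with exact derivatives, there is a function $f$ with 1-Lipschitz Hessian and gap at most $D'$ on which it needs $cD'\rho^{-3/2}$ queries to reach $\|\nabla f\|\le\rho$.

Take an algorithm that solves our problem in $T$ calls, and let $f$ have gap at most $D-1$. Run the algorithm with exact answers for $f(x)+\|y\|^2/2$, where $y\in\mathbb R^{T+2}$. Choose a unit vector $v$ orthogonal to the $y$-parts of all queries. The same answers are admissible for
$$F(x,y)=f(x)+\|y\|^2/2+\delta_g\langle v,y\rangle,$$
whose gap is at most $D$. At the output, $1\ge\|\nabla F\|^2\ge\|\nabla f\|^2+\delta_g^2$, so $\|\nabla f\|\le\rho$. Hence $T+1\ge c(D-1)\rho^{-3/2}$. $\square$

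The remaining three regimes come from one construction. The oracle discloses a function one term at a time. An undisclosed direction then raises the gradient norm above one at every query.

**Lemma 14.** If $\rho\le10^{-6}$ and $\eta\ge\rho^{3/2}$, then $N^*\ge cD\min\{1,h\}\rho^{-2}$.

*Proof.* **Parameters.** Let $\mu=c_1\min\{1,h\}$, where the small constant $c_1$ is fixed at the end. The constants $C$ below do not depend on $c_1$. We distinguish two cases.

- In *Case I*, $\eta\le\rho^{3/4}$. Here $h=\eta^{1/3}$, and we set $m=\lfloor\eta^{4/3}/\rho^2\rfloor$.
- In *Case II*, $\eta>\rho^{3/4}$. Here $h=\eta/\sqrt\rho$, and we set $m=\lfloor1/\rho\rfloor$.

In both cases $1\le m\le1/\rho$. For this proof, put $\gamma=\rho\sqrt m$ and $\ell=m\rho/\mu$. Let $b=\ell/m$ in Case I and $b=\ell$ in Case II. Then $\gamma\in[\eta^{2/3}/2,\eta^{2/3}]$ in Case I and $\gamma\in[\sqrt\rho/2,\sqrt\rho]$ in Case II. Substitution gives
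$$\gamma\mu\le c_1\eta,\qquad\frac\gamma{\ell b}\le2c_1^2,\qquad\rho\ell\le\frac1{c_1},\qquad\text{and in Case II}\quad\frac\gamma\ell\le2c_1\eta.\tag{9}$$

**Gates.** A *gate* is a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[\ell,\infty)$, such that
$$0\le\chi'\le4/\ell,\qquad|\chi^{(j)}|\le C\ell^{-1}b^{1-j}\quad(1\le j\le4).$$
In Case II we use one fixed gate. In Case I we can also require $\chi'$ to vanish at any $m+1$ given points. To do so, divide $[0,\ell]$ into $4m$ equal cells. At least $2m$ open cells contain none of the points. On each of $2m$ such cells, let $\chi$ rise by $1/(2m)$ along a fixed smooth profile.

Fix a smooth probability density $\varphi$ supported in $[-1/2,1/2]$. For a real number $z$ and a vector $v$ of any dimension, define
$$G_\chi(z,v)=\int\chi(z+\theta a(v))\,\varphi(\theta)\,d\theta,\qquad a(v)=\sqrt{b^2+\|v\|^2}-b.$$
This function has the following properties.

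- (G1) $0\le G_\chi\le1$, $0\le\partial_zG_\chi\le4/\ell$ and $\|\nabla_vG_\chi\|\le2/\ell$.
- (G2) $G_\chi(z,0)=\chi(z)$, and $\nabla_vG_\chi$ is a multiple of $v$.
- (G3) If $z\ge2\ell$ and $\|v\|\le2\ell$, then $G_\chi=1$ and $\nabla G_\chi=0$.
- (G4) $\|\nabla^jG_\chi\|\le C\ell^{-1}(b^2+\|v\|^2)^{(1-j)/2}$ for $1\le j\le4$.

Only (G4) needs an argument. Regard the integral as a function of $(z,a)$. Differentiating $\chi$ bounds its $j$-th derivatives by $C\ell^{-1}b^{1-j}$. Changing variables and placing $j-1$ derivatives on the kernel bounds them by $C\ell^{-1}a^{1-j}$. They are thus at most $C\ell^{-1}(b+a)^{1-j}$. The chain rule and $\|\nabla^ja\|\le C(b+a)^{1-j}$ give (G4).

**The oracle.** There are $n=N(m+1)$ rounds, grouped into $N$ phases. Each phase has one *clock round* followed by $m$ *block rounds*. The space is $X_0\times\dots\times X_N$, with each factor of dimension $2n+1$. Let $\xi_i$ be the component of $x$ in $X_i$, and set $f_0=8\mu\sum_{i\ge1}\|\xi_i\|^2$.

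Suppose that the query $x_t$ arrives in phase $i$. Let $X=X_0$ in a clock round and $X=X_i$ in a block round. Let $Q_t$ be the projector onto the vectors of $X$ that are orthogonal to $x_1,\dots,x_t,u_1,\dots,u_{t-1}$. Choose a unit vector $u_t$ in its range. A clock round defines the coordinate $z_i=\langle u_t,x\rangle$.

The *parent* of the round is $z_{i-1}$ for a clock round and $z_i$ for a block round. At most $m+1$ of the parent's values at $x_1,\dots,x_t$ are nonzero. Choose a gate $\chi_t$, requiring in Case I that $\chi_t'$ vanish at all these values. Define
$$f_t(x)=\begin{cases}\rho\ell B(z_i/\ell)-200\rho\ell\arctan(z_i/\ell)\,G_{\chi_t}(z_{i-1},z_i)&\text{in a clock round},\\[2pt]-4\rho\langle u_t,x\rangle\,G_{\chi_t}(z_i,Q_tx)&\text{in a block round}.\end{cases}$$
For $t=1$ the factor $G_{\chi_t}$ is replaced by one. Here $B$ is a fixed smooth nonincreasing function with $B=0$ on $[0,\infty)$ and $B'=-2100$ on $(-\infty,-1/40]$.

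The oracle answers with the exact value, gradient and Hessian of $S_t=f_0+\dots+f_t$ at $x_t$. Put $f=S_n$.

**The undisclosed terms.** If $t\le j$, then $Q_jx_t=0$. For $j\ge2$, let $z=\langle e,x_t\rangle$ be the value of the parent of round $j$. Then (G2) gives
$$f_j(x_t)=0,\qquad\nabla f_j(x_t)=-A_j\rho\chi_j(z)u_j,\qquad\nabla^2f_j(x_t)=-A_j\rho\chi_j'(z)(u_je^\top+eu_j^\top),\tag{10}$$
where $A_j\in\{4,200\}$. We also have
$$\langle\nabla f_k(x_t),u_j\rangle=0\qquad(k<j,\ t\le j).\tag{11}$$
Indeed, $\nabla f_k(x_t)$ is a combination of $u_1,\dots,u_k$, $Q_kx_t$ and the components $\xi_i$ of $x_t$. Each of these is orthogonal to $u_j$, because $Q_ku_j\in\{0,u_j\}$ and $u_j\perp x_t$.

Among the rounds $j>t$, only those whose parent was defined before round $t$ contribute in (10). There are at most $m+1$ of them, they share a parent, and at most one is a clock round. Put $e_t=\nabla(f-S_t)(x_t)$ and $\Gamma=201\gamma$. Then
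$$f(x_t)=S_t(x_t),\qquad e_t\perp\nabla S_t(x_t),\qquad\|e_t\|^2+4\rho^2\le\Gamma^2.\tag{12}$$
The matrix $\nabla^2(f-S_t)(x_t)$ is zero in Case I and has norm at most $C\gamma/\ell$ in Case II.

**The disclosed gradient.** We claim that
$$\|\nabla S_t(x_t)\|\ge2\rho.\tag{13}$$
Suppose first that $\|\xi_i\|\ge\gamma/\mu=\ell/\sqrt m$ for some $i\ge1$. By (G1), the derivative of $S_t$ along $\operatorname{dir}(\xi_i)$ is at least
$$16\mu\|\xi_i\|-4\gamma-8\gamma\|\xi_i\|/\ell\ge4\gamma.$$

Otherwise $\sum_k|\langle u_k,x_t\rangle|\le\ell$ within each block. The block terms then contribute at most $16\rho$ in absolute value to any $\partial S_t/\partial z_j$. Consider the clock coordinates defined so far.

- If some $z_j\le-\ell/40$, then (G1) gives $-\partial S_t/\partial z_j\ge(2100-200\cdot3\pi-16)\rho\ge2\rho$.
- If not, suppose that some $z_j<2\ell$, and take the first such $j$. Then (G3) and (G1) give $-\partial S_t/\partial z_j\ge(200(\frac15-\frac1{10})-16)\rho=4\rho$.
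- In the remaining case all $z_j\ge2\ell$. Since $\langle u_t,x_t\rangle=0$, round $t$ is a block round. By (10) and (11), $\langle\nabla S_t(x_t),u_t\rangle=-4\rho$.

This proves (13).

**Smoothness of $f$.** Number the block rounds of one phase $k=1,\dots,m$. Put $q_k=b^2+\|Q_kx\|^2$ and $q_{m+1}=b^2$. The choice of the projectors gives $\langle u_k,x\rangle^2\le q_k-q_{k+1}$. By the Cauchy–Schwarz inequality,
$$\sum_k\frac{|\langle u_k,x\rangle|}{q_k}\le\sqrt m\,\Big(\sum_k\frac{q_k-q_{k+1}}{q_k^2}\Big)^{1/2}\le\frac{\sqrt m}b.$$
Also $\sum_k|\langle u_k,v\rangle|\le\sqrt m$ for every unit vector $v$. Leibniz's rule and (G4) now bound the $j$-th derivative of the sum of these block terms by $C\gamma\ell^{-1}b^{2-j}$ for $j=3,4$. For $j=2$, the inequality $|\langle u_k,x\rangle|\le\sqrt{q_k}$ gives the bound $C\rho m/\ell=C\mu$.

For a clock term, use $|\ell\arctan(z/\ell)|\le|z|$ and $b\le\ell$. Its $j$-th derivative is then at most $C\rho\ell^{-1}b^{2-j}$ for $j=2,3,4$.

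Each of the mutually orthogonal variables $z_i,\xi_i$ occurs in at most three clock terms or block sums. Consequently
$$\|\nabla^2f\|\le C\mu,\qquad\|\nabla^3f\|\le\frac{C\gamma}{\ell b},\qquad\|\nabla^4f\|\le\frac{C\gamma}{\ell b^2}.\tag{14}$$

**The undisclosed direction.** Choose a unit vector $v_*\in X_0$ orthogonal to all $x_t$ and $u_t$, and let $y=\langle v_*,x\rangle$. The function $f$ does not depend on $y$.

Fix a smooth function $\vartheta$ with $0\le\vartheta'\le1$, such that $\vartheta(s)=s$ for $s\le1$ and $\vartheta$ is constant for $s\ge2$. Put $E=\sqrt{1+\rho^2}$ and $\ell_1=\gamma/\mu$, and define
$$U=\|\nabla f\|^2/\Gamma^2,\qquad\psi=\sqrt{E^2-\Gamma^2\vartheta(U)},$$
$$F=f+(\psi-E)\,\ell_1\sin(y/\ell_1)+2E\sin(y/2).$$
These functions are smooth, because $\Gamma\le201\sqrt\rho\le1/2$.

Every query has $y=0$. Thus $F(x_t)=S_t(x_t)$ and $\nabla F(x_t)=\nabla f(x_t)+\psi v_*$. Since $\vartheta(s)\le s$,
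$$\|\nabla F(x_t)\|^2=\|\nabla f(x_t)\|^2+\psi^2\ge E^2>1.$$
So no query is optimal.

On the other hand, (12), (13) and the monotonicity of $\vartheta$ give $\Gamma^2\vartheta(U(x_t))\ge\|e_t\|^2+4\rho^2$. The squared error of the reported gradient is therefore
$$\|e_t\|^2+\psi^2\le1-3\rho^2\le\delta_g^2.$$

**The Hessian conditions.** The function $\psi$ is constant on $\{U\ge2\}$. On $\{U\le2\}$ we have $\|\nabla f\|\le C\gamma$. As a function of $U$, the difference $\psi-E$ and its first three derivatives are $O(\gamma^2)$. Using (14) and $\ell b\ge\ell_1^2$, the chain rule gives
$$\|\nabla^j(\psi-E)\|\le C\gamma^2\ell_1^{-j}\quad(j=0,1,2),\qquad\|\nabla^3\psi\|\le C\gamma^2\big(\ell_1^{-3}+\ell^{-1}b^{-2}\big).$$
Because $\gamma\ell_1/b\le\rho m\le1$, these bounds and (9) yield
$$\|\nabla^3F\|\le\frac E4+C\Big(\mu^2+\frac\gamma{\ell b}\Big)\le\frac12+Cc_1^2.$$

At $y=0$, we have $\nabla^2F-\nabla^2f=v_*\nabla\psi^\top+\nabla\psi\,v_*^\top$, which has norm at most $C\gamma\mu$. Adding the bound on $\nabla^2(f-S_t)(x_t)$ and using (9), the reported Hessian has error at most $Cc_1\eta$. For a small enough universal $c_1$, the Hessian of $F$ is thus 1-Lipschitz and every answer is admissible.

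**The gap.** We have $F(0)=0$. Each clock term is at least $-100\pi\rho\ell$. Each block, together with its part of $f_0$, is at least
$$8\mu\|\xi_i\|^2-4\gamma\|\xi_i\|\ge-\rho\ell/2.$$
Also $|F-f|\le C\gamma^2\ell_1+3\le C\rho\ell+3$. The gap is therefore at most $CN\rho\ell+3$.

By (4) and (9), we may take $N=\lfloor cD/(\rho\ell)\rfloor\ge1$. Then the algorithm fails with $n-1\ge Nm\ge c'D\mu/\rho^2$ calls, for a universal $c'>0$. $\square$

**Proof of Theorem 4.** If $\rho>10^{-6}$ or $\eta<\rho^{3/2}$, then $\min\{1,h\}\rho^{-2}\le C\rho^{-3/2}$. Lemmas 12–14 therefore give the bound in all cases.

Answers that are admissible for smaller errors remain admissible for larger ones. If $\delta_g\ge\epsilon_g$, apply the bound to the errors $(\delta_g',0)$ and let $\delta_g'\uparrow\epsilon_g$. If $\delta_H\ge\epsilon_H/2$, apply it to $(0,\delta_H')$ and let $\delta_H'\uparrow\epsilon_H/2$. In both cases the bound tends to infinity. $\square$

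**Proof of Theorem 5.** Theorem 4 gives the lower bound and the infinite case. For the upper bound, note that $\tau=1-2\eta$. If $h\le1/50$, then $\eta\le h^3$, so $\tau\ge1/2$ and Theorem 3 applies. Otherwise $\min\{1,h\}\ge1/50$, and Theorem 1 gives the result because $\eta<1/2$. $\square$

**Proof of Proposition 6.** Let $v$ be uniform on the unit sphere. Consider a run whose answers depend on $v$ only through the numbers $\langle v,x_t\rangle$. Let $\Pi$ be the projector onto the span of the queries.

Orthonormalize the queries as they arrive. By rotation invariance, the coordinates of $v$ in this basis are distributed as its first coordinates in a fixed basis. Hence
$$\mathbb E\|\Pi v\|^2\le(T+1)/d.$$
By Markov's inequality, it suffices to give instances on which the algorithm fails whenever $\|\Pi v\|$ is below a positive number independent of $d$ and $T$.

Suppose that $\delta_g>1$. Let $\delta=\min\{\delta_g,2\}$ and $F=\delta\langle v,x\rangle+\|x\|^2/2$, and answer with $g=x$ and $H=I$. At the output, $\|\nabla F\|\ge\delta\sqrt{1-\|\Pi v\|^2}$. This exceeds one when $\|\Pi v\|$ is small.

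In the second case, choose $\epsilon_H<\beta<2\min\{\eta,\epsilon_H\}$ and $0<\mu<\beta-\epsilon_H$. Let $\omega$ be a smooth cutoff with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Set
$$F(x)=\tfrac12\phi_{2\beta}(\langle v,x\rangle)\,\omega(\|x\|/R)+\tfrac\mu2\|x\|^2,$$
with $\phi_a$ as in Lemma 12. For $R$ large enough, independently of $d$, Assumption 1 holds and $\|\nabla F(x)\|>1$ whenever $\|x\|\ge R$.

The oracle answers $g=\mu x$ and $H=(\mu-\beta/2)I$ whenever these are admissible, and answers exactly otherwise. They are admissible for $\|x\|\ge2R$. At points with $\langle v,x\rangle=0$, the true derivatives are $\mu x$ and $\mu I-\beta\omega vv^\top$. Since $\delta_g>0$ and $\beta/2<\eta$, the answers are therefore also admissible when $|\langle v,x\rangle|\le a$. Here $a\in(0,\beta-\mu-\epsilon_H)$ can be chosen independently of $d$.

Consider the run in which these answers are always given. If $\|\Pi v\|\le a/(2R)$, it coincides with the actual run. Its output then either has $\|x\|\ge R$, and hence a gradient of norm above one, or has curvature at most $\mu-\beta+a<-\epsilon_H$. In both cases the algorithm fails. $\square$
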